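\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Beyond the Georgiou-Smith example: Boundedness and attractivity for every stabilizable and detectable linear plant via one nonlinear integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For given numbers of inputs and outputs, we construct a time-invariant, locally Lipschitz controller with \emph{one scalar state} that regulates every finite-dimensional stabilizable and detectable linear plant, with arbitrary constant input and output delays. From every initial condition, all signals are bounded, the controller state converges and the plant state tends to zero exponentially. The order, relative degree, control direction and delays are all unknown. The same controller regulates the extended Georgiou-Smith system for every sector-bounded nonlinearity and for strictly proper, rational, minimum-phase sensor and actuator dynamics of any order and any speed. In contrast, a $C^1$ controller with convergent state needs at least $r$ states to regulate all plants of order $r$ without zeros. The results concern boundedness and attractivity. They do not give Lyapunov stability, useful transient bounds or tolerance of persistent noise.
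\end{abstract}

\section{Introduction}

Nussbaum \cite{Nussbaum} showed that a first-order plant with unknown control direction can be regulated by a controller with a single state. Georgiou and Smith \cite{GS} found that a controller of this type can be destabilized by a fast sensor lag. The nonlinear PI law of Ortega, Astolfi and Barabanov \cite{OAB},
\begin{equation}\label{PI}
u=\kappa\big(\tfrac12y^2+\xi\big)y,\qquad \dot\xi=\lambda y^2,
\end{equation}
also has a single state and is more tolerant. Psillakis \cite{P1} applied it to the extended Georgiou-Smith system
\begin{equation}\label{GSE}
\dot x=f(x)+bu,\qquad \epsilon\dot y=x-y,
\end{equation}
where $b\neq0$ and $\alpha_1\le f(x)/x\le\alpha_2$. He proved global boundedness and attractivity if $\kappa$ is a Nussbaum function, the sector is narrow enough, $\epsilon\lambda<1$ and $\epsilon(\lambda+\alpha_2)<1$. An actuator lag is treated in \cite{P2}. These results raise the question of how much unmodelled dynamics a one-state controller can tolerate.

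The classical theory suggests that the answer is very little. M{\aa}rtensson \cite{M85} regulates, with $\ell+1$ states, all linear plants that admit a stabilizing linear compensator of order $\ell$; see \cite{Ilchmann} for a nonlinear version. Byrnes, Helmke and Morse \cite{BHM} proved a converse: if a smooth controller of order $q$ with convergent state regulates a linear plant, then a linear compensator of order $q$ places all its poles in the closed left half-plane. The order bound is avoided in \cite{MD,LM} by switching among compensators of unbounded order. For a \emph{known} plant, an observer can be replaced by a hybrid automaton \cite{A96,LNP} or by time-varying gains and delayed measurements \cite{ZF}. In discrete time, several controller states can be encoded in one \cite[Remark 13]{SHW}. A scalar differential equation has no such option, since its state must pass through all intermediate values.

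We prove that one state nevertheless suffices for \emph{all} stabilizable and detectable linear plants. The controller is
\begin{equation}\label{ctrl}
u=\kappa(z),\qquad \dot z=\sqrt{|y-\eta(z)|^2+\sigma(z)^2},\qquad z\in\R,
\end{equation}
where $\kappa,\eta,\sigma$ are fixed locally Lipschitz functions. As in \eqref{PI}, one integrator drives an oscillating function at a speed set by the output. Here the input always runs along the same curve, and feedback acts only through timing. The useful fact is that a small change of timing displaces the plant, relative to its nominal motion, along its own velocity. Controllability lets us point this velocity in any reachable direction, so timing can do the work of the output injection in an observer.

To our knowledge, the existence of such a first-order controller is new even for a general \emph{known} plant. Several ingredients are borrowed. The search through a dense family is M{\aa}rtensson's. Linearization along an excursion that returns to the origin is Coron's return method \cite{Coron}. Nearly impulsive periodic gains go back to Brunovsk\'y \cite{Brunovsky}, and pausing before a measurement is the act-and-wait idea \cite{Insperger}.

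\subsection{Nonlinear PI with slow parasitic dynamics}

We first explain why the integrand in \eqref{ctrl} must depend on the integrator state.

\begin{proposition}\label{liouville}
Consider \eqref{GSE} with $f(x)=\alpha x$ and $\epsilon\alpha>1$, and a controller $u=F(y,\xi)$, $\dot\xi=G(y)$, $\xi\in\R^q$, with $F,G$ of class $C^1$. The initial states $(x,y,\xi)$ for which $x$ and $y$ are bounded on $[0,\infty)$ form a set of measure zero.
\end{proposition}

\begin{proof}
The closed-loop vector field has constant divergence $\alpha-1/\epsilon>0$. Let $E_k$ be the set of initial states with $|\xi(0)|\le k$ and $|x(t)|,|y(t)|\le k$ for all $t\ge0$. Its image at time $t$ has volume $e^{(\alpha-1/\epsilon)t}\operatorname{vol}E_k$. This image lies in a box of volume $O((1+t)^q)$, because $\dot\xi$ is bounded. Hence $\operatorname{vol}E_k=0$ for every $k$.
\end{proof}

For \eqref{PI}, the conclusion also holds for almost every $(x(0),y(0))$ when $\xi(0)=0$, since the flow crosses the plane $\xi=0$ transversally wherever $y\ne0$. Thus no $C^1$ gain takes \eqref{PI} beyond $\epsilon\alpha=1$.

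\section{Linear plants with delays and unmodelled dynamics}

Fix the numbers $m$ of inputs and $p$ of outputs. We consider plants
\begin{equation}\label{plant}
\dot x=Ax+Bu+d_1,\qquad y=Cx+H*u+d_2,\qquad x\in\R^n,
\end{equation}
where $(H*u)(t)=\int_0^\tau H(t')u(t-t')dt'$, the matrix kernel $H$ is integrable, $\tau\ge0$, and $u=0$ for negative times. This term will account for delays. The measurable signals $d_1,d_2$ represent nonlinearities and further unmodelled dynamics. They satisfy
\begin{equation}\label{dbound}
|d_1(t)|+|d_2(t)|\le\delta\sup_{0\le t'\le t}e^{-\nu(t-t')}\big(|x(t')|+|u(t')|\big)+Me^{-\nu t}.
\end{equation}
A solution is a locally absolutely continuous pair $(x,z)$ on an interval $[0,t_f)$ that satisfies \eqref{ctrl} and \eqref{plant} almost everywhere.

We now define $\Gamma=(\kappa,\eta,\sigma)$. A \emph{waveform} is a continuous $1$-periodic map $\gamma:\R\to\R^m\times\R^p\times(0,\infty)$ whose first two components vanish at $0$. Waveforms carry the supremum norm. Take the following data:
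\begin{itemize}
\item Lipschitz waveforms $\gamma_j=(\kappa_j,\eta_j,\sigma_j)$ and numbers $\Theta_j>0$ such that every pair $(\gamma,\Theta)$, with $\gamma$ a waveform and $\Theta>0$, is the limit of a subsequence of $(\gamma_j,\Theta_j)$;
\item amplitudes $R_j>0$ and rates $\mu_j>0$ with $\mu_j\to0$;
\item points $0=z_0^+<z_1^-<z_1^+<z_2^-<\cdots\to\infty$ with $z_j^+-z_j^-=R_j\Theta_j/\mu_j$.
\end{itemize}
On the $j$th \emph{block} $[z_j^-,z_j^+)$ put
\begin{equation}\label{block}
\Gamma(z)=R_je^{-\mu_js}\gamma_j(s),\quad\text{where}\quad z=z_j^+-\frac{R_j\Theta_j}{\mu_j}e^{-\mu_js},\quad s\ge0.
\end{equation}
On $[z_{j-1}^+,z_j^-]$ interpolate linearly between $0$ and $R_j\gamma_j(0)$. For $z\le0$ put $\Gamma(z)=(0,0,-k_0z)$ with some $k_0>0$. Finally, let
\[
k_j=1+\sup_{z\le z_j^-,\ \sigma(z)>0}\frac{|\eta(z)|}{\sigma(z)},\qquad
Q_j=k_j(1+z_j^-)+\sup_{z\le z_j^-}|\kappa(z)|\qquad(j\ge1).
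\]
These numbers are finite by periodicity.

\begin{definition}
The function $\Gamma$, and the controller \eqref{ctrl}, are \emph{admissible} if they are built as above and $R_j/Q_j\to\infty$.
\end{definition}

Admissible controllers exist. Enumerate the piecewise linear waveforms with rational breakpoints and values, paired with the positive rationals. Then take $\mu_j=1/j$, $z_j^-=z_{j-1}^++1$ and $R_j=jQ_j$. The recursion is well defined, since $\kappa$ and $\eta$ vanish on $[z_{j-1}^+,z_j^-]$.

On the $j$th block, $|d\Gamma/dz|\le(\mu_j\sup|\gamma_j|+\operatorname{Lip}\gamma_j)/\Theta_j$, and $\Gamma(z)\to0$ as $z\to z_j^+$. Hence $\Gamma$ is locally Lipschitz. The zeros of $\sigma$ are exactly the points $z_j^+$, $j\ge0$, and $\kappa,\eta$ vanish there as well. Along any solution $z$ is nondecreasing, and
\begin{equation}\label{ybound}
|y|\le|y-\eta(z)|+|\eta(z)|\le k_j\dot z\qquad\text{whenever }z\le z_j^-.
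\end{equation}

\begin{theorem}\label{main}
Let $(A,B)$ be stabilizable, let $(C,A)$ be detectable and let $H$ be integrable on $[0,\tau]$. There is $\delta>0$, depending only on these data, such that the following holds for every admissible controller, every $\nu>0$ and every $M\ge0$. Along any solution of \eqref{ctrl}, \eqref{plant} that satisfies \eqref{dbound}, the signals $x,y,u,z$ are bounded on $[0,t_f)$. If $t_f=\infty$, then $z$ converges and $x,y,u$ tend to zero exponentially.
\end{theorem}

The initial values $x(0)$ and $z(0)$ are arbitrary. In the applications below, bounded solutions can be continued, so every maximal solution has $t_f=\infty$.

The proof uses two lemmas. The first shows that the velocity of a periodic motion can serve as an observer gain. A prime on a function of $\theta$ denotes its derivative.

\begin{lemma}\label{periodic}
Let $(A,B)$ be stabilizable, $(C,A)$ detectable and $\tau\ge0$. There are $T>0$, disjoint intervals $J_i=[\theta_i-2\tau-2,\theta_i+1]\subset(0,T)$, $1\le i\le N$, and continuous $T$-periodic functions $\bar x,\bar u$ and $h:\R\to\R^p$ such that
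\begin{description}
\item[(i)] $\bar x'=A\bar x+B\bar u$, $\bar x(0)=0$ and $\bar u(0)=0$;
\item[(ii)] $\bar u$ is constant on each $J_i$, and in $[0,T]$ the function $h$ vanishes outside $\bigcup_i[\theta_i,\theta_i+\frac12]$;
\item[(iii)] the system $e'=A_h(\theta)e$, with $A_h=A-\bar x'h^\top C$, is exponentially stable.
\end{description}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the reachable subspace and $\mathcal N$ the unobservable subspace. Start with $\theta_0=0$ and $\Phi_0=I$. Suppose that $\Phi_{i-1}\mathcal R\subset\mathcal R$ contains a vector $w\notin\mathcal N$. The analytic function $Ce^{At}w$ is not identically zero. We can therefore choose $\theta_i>\theta_{i-1}+2\tau+4$ so that $v_i=e^{A(\theta_i-\theta_{i-1})}w\in\mathcal R$ satisfies $Cv_i\ne0$. Put
\[
h_i=\frac{Cv_i}{|Cv_i|^2},\qquad \Pi_i=I-v_ih_i^\top C,\qquad \Phi_i=\Pi_ie^{A(\theta_i-\theta_{i-1})}\Phi_{i-1}.
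\]
The matrix $\Pi_i$ is a projection with kernel $\R v_i$. Hence $\Phi_i\mathcal R\subset\mathcal R$ and $\dim\Phi_i\mathcal R=\dim\Phi_{i-1}\mathcal R-1$. After $N\le n$ steps (possibly none), $\Phi_N\mathcal R\subset\mathcal N\cap\mathcal R$. Let $T=\theta_N+2$ and $\Phi=e^{2A}\Phi_N$.

Each $\Pi_i$ is the identity on $\mathcal N$ and induces the identity on $\R^n/\mathcal R$. Thus $\Phi$ is block triangular for the flag $\mathcal N\cap\mathcal R\subset\mathcal R\subset\R^n$. Its diagonal blocks are $e^{AT}$ on $\mathcal N\cap\mathcal R$, zero on $\mathcal R/(\mathcal N\cap\mathcal R)$, and $e^{AT}$ on $\R^n/\mathcal R$. By detectability and stabilizability, $\Phi$ has spectral radius less than one.

Since $\mathcal R=A\mathcal R+\operatorname{im}B$, we can write $v_i=Ax_i+Bu_i$ with $x_i\in\mathcal R$. On $J_i$, let $\bar u=u_i$ and let $\bar x$ be the trajectory with $\bar x(\theta_i)=x_i$. It lies in $\mathcal R$, and $\bar x'(\theta_i)=v_i$. On any interval, two states of $\mathcal R$ can be joined by a continuous input with prescribed end values. We use this to fill the gaps in $[0,T]$, with $\bar x$ and $\bar u$ vanishing at $0$ and $T$, and we extend periodically.

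Let $\phi_\varepsilon\ge0$ be continuous, supported in $[0,\varepsilon]$ with $\varepsilon\le\frac12$, and of integral one. On $[0,T]$ put $h(\theta)=k\sum_i\phi_\varepsilon(\theta-\theta_i)h_i$, where $k>0$. Then (i) and (ii) hold. On $[\theta_i,\theta_i+\varepsilon]$, the matrix $A_h$ differs from $-k\phi_\varepsilon(\theta-\theta_i)v_ih_i^\top C$ by a function whose $L^1$ norm tends to zero with $\varepsilon$. By Gronwall's inequality, the transition matrix across this interval tends to
\[
\exp(-kv_ih_i^\top C)=\Pi_i+e^{-k}(I-\Pi_i).
\]
For $k$ large and then $\varepsilon$ small, the monodromy matrix of $A_h$ is arbitrarily close to $\Phi$. This gives (iii).
\end{proof}

The second lemma is a detectability estimate. Write $\|w\|_{\zeta,t}=\sup_{0\le t'\le t}e^{\zeta t'}|w(t')|$.

\begin{lemma}\label{detect}
If $(C,A)$ is detectable, there are $\delta_0,\zeta_0,c_0>0$, depending only on $A,B,C,H,\tau$, such that \eqref{plant} and \eqref{dbound} with $\delta\le\delta_0$ imply
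\[
\|x\|_{\zeta,t}\le c_0\Big(|x(0)|+M+\|u\|_{\zeta,t}+\int_0^te^{\zeta t'}|y(t')|dt'\Big)
\]
for all $0\le\zeta\le\min\{\zeta_0,\nu\}$.
\end{lemma}

\begin{proof}
Choose $L$ and $\zeta_0>0$ with $\|e^{(A-LC)t}\|=O(e^{-2\zeta_0t})$, and write
\[
\dot x=(A-LC)x+Ly+Bu-L(H*u)+d_1-Ld_2.
\]
We have $\|H*u\|_{\zeta,t}\le e^{\zeta_0\tau}\|H\|_{L^1}\|u\|_{\zeta,t}$. By \eqref{dbound}, each of $\|d_1\|_{\zeta,t}$ and $\|d_2\|_{\zeta,t}$ is at most $\delta(\|x\|_{\zeta,t}+\|u\|_{\zeta,t})+M$. For $\delta\le1$, variation of constants gives the claimed inequality with an extra term $c\delta\|x\|_{\zeta,t}$ on the right, where $c$ depends only on the plant data. This term is absorbed when $c\delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix the objects of Lemma \ref{periodic}. By (iii), there is a $T$-periodic, positive definite $C^1$ matrix $P(\theta)$ with
\[
P'+PA_h+A_h^\top P=-I.
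\]
Fix $D_0>0$ with $D_0\max|h|<1$. Below, $c$ denotes constants that depend only on the plant data and on these choices. Let $0<\rho<\min\{1,1/D_0\}$ and put $\delta=\min\{\delta_0,\rho^2\}$. The value of $\rho$ is fixed in Step 3, in terms of the constants $c$ alone.

\medskip
\emph{Step 1: a waveform suited to the plant.}
Let $W=\bigcup_i(\theta_i-1,\theta_i+1)+T\mathbb Z$. Choose a continuous $T$-periodic function $D\ge D_0$ that equals $D_0$ on the support of $h$ and equals $1/\rho$ outside $W$. Define
\[
\bar y=C\bar x+\Big(\int_0^\tau H\Big)\bar u,\qquad \bar\eta=\bar y-D^2h,\qquad \bar\sigma=D\sqrt{1-D^2|h|^2}>0.
\]
For $\tilde y\in\R^p$ put
\[
g(\theta,\tilde y)=\frac1D\sqrt{|\bar y+\tilde y-\bar\eta|^2+\bar\sigma^2}=\sqrt{1+2h^\top\tilde y+D^{-2}|\tilde y|^2}.
\]
From $D|h|<1$ and $\sqrt{1+w}\le1+w/2$ we obtain
\begin{equation}\label{g}
0\le g(\theta,\tilde y)-1-h^\top\tilde y\le\frac{|\tilde y|^2}{2D^2}.
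\end{equation}
Let $\Theta=\int_0^TD$ and $S(\theta)=\Theta^{-1}\int_0^\theta D$. Then $S$ is an increasing $C^1$ diffeomorphism with $S(\theta+T)=S(\theta)+1$. The relation $\gamma(S(\theta))=(\bar u,\bar\eta,\bar\sigma)(\theta)$ defines a waveform, because $\bar x$, $\bar u$ and $h$ vanish at $0$. From now on, $j$ runs through a subsequence along which $(\gamma_j,\Theta_j)\to(\gamma,\Theta)$.

\medskip
\emph{Step 2: the state is relatively small on entering a block.}
Suppose, for a contradiction, that $z$ is unbounded along some solution. For all large $j$ there is a first time $t_j$ with $z(t_j)=z_j^-$. On $[0,t_j]$ we have $|u|\le Q_j$, and \eqref{ybound} gives
\[
\int_0^{t_j}|y|\,dt\le k_j\big(z_j^--z(0)\big)\le(1+|z(0)|)Q_j.
\]
Since $Q_j\ge1$, Lemma \ref{detect} with $\zeta=0$ and admissibility yield
\begin{equation}\label{entry}
R_j\to\infty,\qquad\frac1{R_j}\sup_{[0,t_j]}\big(|x|+|u|\big)\to0.
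\end{equation}

\medskip
\emph{Step 3: the solution cannot leave the block.}
While $z\in[z_j^-,z_j^+)$, let $s(t)$ be given by \eqref{block} and put
\[
\theta=S^{-1}(s),\qquad a=R_je^{-\mu_js},\qquad e=\frac xa-\bar x(\theta),\qquad \tilde y=\frac ya-\bar y(\theta).
\]
The function $\theta(t)$ is increasing, $\theta(t_j)=0$ and $e(t_j)=x(t_j)/R_j$. Let $t^*\le t_f$ be the supremum of the times up to which, starting from $t_j$,
\begin{equation}\label{boot}
z<z_j^+,\qquad |e|\le\rho,\qquad \theta(t)-\theta(t')\le2(t-t')+1\quad(t_j\le t'\le t).
\end{equation}
By \eqref{entry}, $t^*>t_j$ for large $j$. In this step, $o(1)$ denotes a quantity that tends to zero as $j\to\infty$, uniformly on $[t_j,t^*)$. It may depend on $\rho$, $\nu$, $M$, the controller and the solution.

Let $K=\max S'$. The last condition in \eqref{boot} gives
\[
1\le\frac{a(t')}{a(t)}\le\exp\big(\mu_jK(2(t-t')+1)\big),\qquad t_j\le t'\le t<t^*.
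\]
Since $\mu_j\to0$, it follows that
\begin{equation}\label{ratio}
e^{-\nu(t-t')}\frac{a(t')}{a(t)}\le1+o(1),\qquad\text{and}\qquad\frac{a(t')}{a(t)}=1+o(1)\ \text{ if }t-t'\le\tau.
\end{equation}
On $[t_j,t^*)$ we have $|x|/a\le c$ and $u/a=\kappa_j(s)=\bar u(\theta)+o(1)$. Split the supremum in \eqref{dbound} at $t_j$. The part after $t_j$ is at most $(c+o(1))a(t)$ by \eqref{ratio}. The earlier part and the term $Me^{-\nu t}$ are $o(1)a(t)$, by \eqref{entry} and by \eqref{ratio} with $t'=t_j$. Thus
\begin{equation}\label{dsmall}
\frac{|d_1|+|d_2|}{a}\le c\rho^2+o(1).
\end{equation}
In the same way, \eqref{entry} and the second part of \eqref{ratio} give $|H*u|/a\le c+o(1)$. Hence
\begin{equation}\label{yall}
|\tilde y|\le c+o(1).
\end{equation}

A better estimate holds when $\theta(t)\in W$. Then $\theta(t)>2\tau+3$, so $t-t_j>\tau$ by \eqref{boot}. Also by \eqref{boot}, $\theta$ has remained in one translate $J_i+lT$ during $[t-\tau,t]$, and $\bar u$ is constant there. Therefore $(H*u)(t)/a(t)=(\int_0^\tau H)\bar u(\theta(t))+o(1)$, and
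\begin{equation}\label{yW}
|\tilde y-Ce|\le c\rho^2+o(1)\qquad\text{when }\theta\in W.
\end{equation}

Next, $\dot z=a\Theta_j\dot s$ and $\dot s=D\dot\theta/\Theta$. By \eqref{ctrl} and \eqref{yall},
\[
\dot\theta=\frac{\Theta}{\Theta_jD}\sqrt{|y/a-\eta_j(s)|^2+\sigma_j(s)^2}=g(\theta,\tilde y)+o(1).
\]
When $\theta\in W$, we apply \eqref{g} with \eqref{yW} and $D\ge D_0$. When $\theta\notin W$, we apply \eqref{g} with \eqref{yall}, $h=0$ and $D=1/\rho$. In both cases,
\begin{equation}\label{phase}
|\dot\theta-1-h^\top Ce|\le c\rho^2+o(1),\qquad\text{and so}\qquad|\dot\theta-1|\le c\rho+o(1).
\end{equation}
In particular, $\mu_j\dot s=o(1)$. Using $\bar x'=A\bar x+B\bar u$, we compute
\[
\dot e=Ae+\bar x'(\theta)(1-\dot\theta)+B\Big(\frac ua-\bar u(\theta)\Big)+\frac{d_1}{a}+\mu_j\dot s\,\frac xa .
\]
By \eqref{dsmall} and \eqref{phase}, $|\dot e-A_h(\theta)e|\le c\rho^2+o(1)$. The function $V=e^\top P(\theta)e$ therefore satisfies, almost everywhere,
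\begin{align*}
\dot V&=-|e|^2+(\dot\theta-1)e^\top P'e+2e^\top P(\dot e-A_he)\\
&\le-V/c+c\rho^3+o(1).
\end{align*}
Since $V(t_j)=o(1)$, we conclude that
\begin{equation}\label{esmall}
|e|^2\le c\rho^3+o(1)\qquad\text{on }[t_j,t^*).
\end{equation}

Now fix $\rho$ so that $c\rho\le1/4$ for the constants in \eqref{phase} and \eqref{esmall}. For $j$ large, we have $\dot\theta\le2$ and $|e|^2\le\rho^2/2$ on $[t_j,t^*)$. If $t^*<t_f$, then $\theta$ is bounded on this interval, so $z(t^*)<z_j^+$. All three conditions in \eqref{boot} then hold with room to spare, and by continuity they persist beyond $t^*$. This is impossible, so $t^*=t_f$. Hence $z<z_j^+$ on $[0,t_f)$, contrary to the assumption of Step 2. We have proved that $z$ is bounded.

\medskip
\emph{Step 4: convergence.}
As $z$ is bounded, so is $u$, and $y$ is integrable by \eqref{ybound}. Lemma \ref{detect} bounds $x$, and \eqref{plant}, \eqref{dbound} then bound $y$.

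Let $t_f=\infty$. Then $z$ increases to a limit, which is a zero of $\sigma$ because $\dot z\ge\sigma(z)$. So the limit is $z_l^+$ for some $l\ge0$. Just to the left of this point, $\sigma(z)$ is bounded below, and $|\kappa(z)|$ is bounded above, by positive multiples of $z_l^+-z$. Thus $z_l^+-z(t)$ and $u(t)$ decay exponentially. By \eqref{ybound}, so does $\int_t^\infty|y|$. For small $\zeta>0$, both $\sup_te^{\zeta t}|u(t)|$ and $\int_0^\infty e^{\zeta t}|y|dt$ are therefore finite. Lemma \ref{detect} gives exponential decay of $x$, and \eqref{plant}, \eqref{dbound} give that of $y$.
\end{proof}

\begin{remark}
The margin $\delta$ does not depend on the initial condition or on the memory length $1/\nu$. The decay rate, on the other hand, may depend on the solution.
\end{remark}

\begin{remark}
The equilibria $(x,z)=(0,z_j^+)$ are not Lyapunov stable, since $z$ moves away from $z_j^+$ on the right. The controller also excites the plant deliberately, with amplitudes $R_j$ that grow very fast. Theorem \ref{main} is thus an existence result and not a practical design. External disturbances are covered only if they decay exponentially.
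\end{remark}

\begin{remark}\label{scaling}
Admissibility is preserved by the change of variables $\hat t=\omega t$, $\hat z=\omega z$, $\hat u=\beta u$, where $\omega>0$ and $\beta$ is an invertible matrix. The new controller has the form \eqref{ctrl}, with data $(\beta\kappa_j,\eta_j,\sigma_j)$, $\omega\Theta_j$, $\omega z_j^\pm$, $k_0/\omega$ and the same $R_j,\mu_j$. The numbers $Q_j$ change by at most a constant factor.
\end{remark}

\section{Delays and the extended Georgiou-Smith system}

In this section, any one admissible controller with the right numbers of inputs and outputs is used. We say that it \emph{regulates} a plant if every maximal solution exists on $[0,\infty)$, $z$ converges, and the plant state, $u$ and $y$ tend to zero exponentially.

\begin{corollary}\label{delay}
The controller regulates $\dot x(t)=Ax(t)+Bu(t-\tau_1)$, $y(t)=Cx(t-\tau_2)$ for every stabilizable and detectable $(A,B,C)$, all $\tau_1,\tau_2\ge0$ and all continuous initial histories.
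\end{corollary}

\begin{proof}
We use the standard predictor reduction \cite{A82}. Put $\tau=\tau_1+\tau_2$ and $\hat x(t)=x(t+\tau_1)$, which is determined by the input up to time $t$. Then $\dot{\hat x}=A\hat x+Bu$, and
\[
y=Ce^{-A\tau}\hat x+H*u+d_2,\qquad H(t')=-Ce^{A(t'-\tau)}B.
\]
Here $d_2=0$ for $t\ge\tau$, while $d_2(t)=y(t)-Ce^{A(t-\tau)}\hat x(0)$ is bounded on $[0,\tau)$. So \eqref{dbound} holds for some $M$. The pair $(Ce^{-A\tau},A)$ is detectable, because $e^{-A\tau}$ multiplies each eigenvector of $A$ by a nonzero scalar. Theorem \ref{main} applies.
\end{proof}

For triangular systems the smallness of $\delta$ can be removed by the familiar high-gain scaling \cite{QL}.

\begin{corollary}\label{triangular}
Let $p=m$, $x_i\in\R^m$, and let $b$ be an invertible matrix. Consider
\[
\dot x_i=x_{i+1}+f_i\quad(i<r),\qquad\dot x_r=bu+f_r,\qquad y=x_1,
\]
where the signals $f_i$ satisfy, for some $k,M\ge0$ and $\nu>0$,
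\begin{equation}\label{tri}
|f_i(t)|\le k\sup_{0\le t'\le t}e^{-\nu(t-t')}\max_{l\le i}|x_l(t')|+Me^{-\nu t}.
\end{equation}
The conclusions of Theorem \ref{main} hold for all values of $r,b,k,M,\nu$.
\end{corollary}

\begin{proof}
For $\omega\ge1$ put $\hat t=\omega t$, $\hat z=\omega z$, $\hat x_i=\omega^{1-i}x_i$ and $\hat u=\omega^{-r}bu$. The plant becomes a chain of $r$ integrators with input $\hat u$, output $y$ and perturbation $d_1=(\omega^{-i}f_i)_{i\le r}$. By \eqref{tri}, this perturbation satisfies \eqref{dbound} with the constants $rk/\omega$, $\nu/\omega$ and $rM$. The transformed controller is admissible by Remark \ref{scaling}. The margin $\delta$ of the integrator chain depends neither on the admissible controller nor on the memory rate. It suffices to take $\omega\ge rk/\delta$.
\end{proof}

\begin{corollary}\label{GSfinal}
Let $m=p=1$ and consider
\[
\dot x=f(t,x)+bv,\qquad v=G_a(s)u,\qquad y=G_s(s)x,
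\]
where $b\ne0$, $f$ is continuous and $|f(t,x)|\le k|x|$ for some $k$. Let each of $G_a,G_s$ be either $1$ or a nonzero, strictly proper rational function with all zeros in the open left half-plane, given by a minimal realization. Then the controller regulates this plant. In particular, it regulates \eqref{GSE} for every $\epsilon>0$, every $b\neq0$ and every continuous sector-bounded $f$.
\end{corollary}

\begin{proof}
Let $r_s,r_a$ be the relative degrees of $G_s,G_a$, and put each strictly proper block in normal form. Its state then consists of its output, the derivatives of that output of order less than the relative degree, and an exponentially stable linear system driven by that output alone. As $x_1,\dots,x_r$, with $r=r_s+1+r_a$, take suitable nonzero multiples of
\[
y,\dots,y^{(r_s-1)},\ x,\ v,\dots,v^{(r_a-1)},
\]
with $x_1=y$. These obey the equations of Corollary \ref{triangular}. The sensor's zero dynamics are driven by $x_1$ and enter equation $r_s$. The term $f$ enters equation $r_s+1$. The actuator's zero dynamics are driven by $x_{r_s+2}$ and enter equation $r$. Hence \eqref{tri} holds for any $\nu>0$ below the decay rates of the zero dynamics. Corollary \ref{triangular} bounds $x_1,\dots,x_r$, $u$ and $z$, and then the zero dynamics are bounded too. So $t_f=\infty$, and all plant states decay exponentially.
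\end{proof}

Corollary \ref{GSfinal} needs neither the bound on $\epsilon$ nor the bound on the sector width used in \cite{P1}. It includes the range $\epsilon\alpha>1$ excluded by Proposition \ref{liouville}, and it allows $G_a$ and $G_s$ to be unstable.

\section{Differentiable controllers}

The regularity in Theorem \ref{main} cannot be raised from locally Lipschitz to $C^1$, even if any fixed finite number of states is allowed. This follows from the linearization argument of \cite{BHM}, which gives $q\ge r-1$ in the setting below. We add one observation to obtain $q\ge r$, which is the number of states used by M{\aa}rtensson's controller for these plants. We believe that the case $r=2$ was known to Morse \cite{Morse}.

\begin{theorem}\label{smooth}
Let $u=F(y,\xi)$, $\dot\xi=G(y,\xi)$, $\xi\in\R^q$, with $F,G$ of class $C^1$. Suppose that for every plant
\[
y^{(r)}+a_{r-1}y^{(r-1)}+\dots+a_0y=u
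\]
and every initial condition, the solution exists on $[0,\infty)$, $(y,\dots,y^{(r-1)})\to0$ and $\xi$ converges. Then $q\ge r$.
\end{theorem}

\begin{proof}
If $G(y,\xi)=0$ at a point with $y\ne0$, then any plant with $a_0=F(y,\xi)/y$ has a closed-loop equilibrium with $y\ne0$. This is excluded, and in particular $q\ge1$. By the implicit function theorem, $\partial G/\partial\xi$ is singular at every zero $(0,\xi^*)$ of $G$.

Now take the plant $1/(s-1)^r$. Every solution converges to an equilibrium, and the time-one map is a $C^1$ local diffeomorphism. Call an equilibrium \emph{bad} if its linearization has an eigenvalue with positive real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, each bad equilibrium has a neighbourhood such that the points whose forward iterates stay in it lie in a submanifold of positive codimension. Countably many such neighbourhoods cover the bad equilibria. Preimages of null sets under the time-one map are null, so only a null set of solutions converges to bad equilibria. Some equilibrium is therefore not bad.

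Its characteristic polynomial has the form
\[
\chi(s)=(s-1)^rd(s)-n(s),\qquad d(s)=\det\Big(sI-\frac{\partial G}{\partial\xi}\Big),\qquad\deg n\le q,
\]
and has no zero with positive real part. By the first paragraph, $d(0)=0$. Thus $(s-1)^rd(s)$ vanishes at $0$ and has a zero of order at least $r$ at $1$. Applying Rolle's theorem $r$ times, we find a zero of its $r$th derivative in $(0,1)$. If $q<r$, that derivative equals $\chi^{(r)}$, which has degree $q\ge1$. This contradicts the Gauss-Lucas theorem.
\end{proof}

The first paragraph of this proof also excludes static feedback of any regularity. The order one in Theorem \ref{main} is therefore the least possible.

\section{Conclusions}

One locally Lipschitz controller with a single scalar state regulates all finite-dimensional stabilizable and detectable linear plants with given numbers of inputs and outputs and arbitrary constant input and output delays. It also regulates the extended Georgiou-Smith system without any restriction on the speed of the parasitic lag. The classical growth of controller order with plant complexity is thus a consequence of requiring differentiability together with convergence of the controller state. Two questions remain open here: whether a one-state controller can tolerate persistent noise, and whether it can handle all stabilizable and detectable distributed plants with finitely many unstable modes.

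\end{document}
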